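\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rms}[1]{\|#1\|_{\E}}

\title{Markovian Compression: A Short Convergence Proof\\ without Stepping Back}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main theorem of Veprikov et al.\ on distributed gradient descent with Markovian sparsification, in both the non-convex and the Polyak--{\L}ojasiewicz case. The proof never estimates the bias of a compressed gradient along the trajectory. It bounds the second moment of the number of times one coordinate is sent, and deduces that a window of iterations is a single inexact gradient step. The original dependence on every parameter is retained, and the chain only has to mix to accuracy $1/2$.
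\end{abstract}

\section{Introduction}

In distributed learning, $n$ workers cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\},
\end{equation}
where only worker $i$ has access to $f_i$. Communication is costly, so gradients are often compressed, as in \texttt{QSGD} \citep{alistarh}. \citet{source} proposed that each worker send $m$ of the $d$ coordinates, chosen by a Markov chain. This allows a worker to avoid the coordinates it has sent recently. Their main result, Theorem~3 of that paper (stated in full in its Appendix~E.1), gives convergence rates for the resulting method, \texttt{Markovian QSGD}.

The difficulty is that the current iterate is correlated with the current choice of coordinates, so the compressed gradient is biased. The original proof controls this bias by stepping back one mixing time. Most of its length goes into removing the delayed terms that this creates. We therefore ask:
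\begin{itemize}
\item \textit{Can the same rates be proved without estimating this bias at all?}
\item \textit{Which property of the compressor do the rates need?}
\end{itemize}

\subsection{Our contributions}

\begin{itemize}
\item \textbf{A short proof.} We derive both parts of the theorem from two elementary lemmas. The first is a second-moment bound for a scalar count. The second is an application of the triangle inequality. After them, only an analysis of inexact gradient descent remains. No external convergence result is used.
\item \textbf{Full strength.} Theorem~\ref{thm:main} implies the original statement and has explicit constants. It also removes the coupling between the mixing accuracy and the other parameters.
\item \textbf{One condition on the compressor.} The Markov chain enters through a single scalar inequality. As a by-product, the rates for the \texttt{BanLast} compressor hold with no mixing-time factor.
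\end{itemize}

\subsection{Related work}

\textbf{Markovian stochasticity.} We know of no proof of this particular theorem other than the original one. For Markovian noise in general, there are two standard ways to bound the bias in the one-step descent inequality. One conditions on an earlier iterate \citep{srikant,chen,even,mitra,sarkar}, and this is the route of \citet{source}. The other solves a Poisson equation and sums by parts \citep{karimi,kar}. Section~\ref{sec:discussion} compares our argument with both.

\textbf{Windows of iterations.} Grouping iterations is an old idea, and we do not claim it. It underlies the ODE method \citep{kushner} and more recent multistep analyses \citep{wang,qiu}. Reading an epoch as one inexact gradient step is standard for random reshuffling \citep{mishchenko}.

The closest works are \citet{lu} and \citet{koloskova}. The first derives rates from bounds on window-averaged gradient errors, with Markov chain gradient descent among the applications. The second takes the window length inversely proportional to the step size times the Lipschitz constant, and measures noise by second moments of partial sums. We borrow both choices. The main theorem of \citet{koloskova} requires these moments to be bounded uniformly in $x$, so it does not cover sparsification, whose noise grows with the gradient.

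Our part is to show that windows give the theorem on Markovian compression directly. The count estimate in Lemma~\ref{lem:count} is what makes them yield the required power of $d/m$.

\subsection{Technical preliminaries}

\textbf{Notations.} The norm $\|\cdot\|$ is Euclidean. For a random vector $X$ we put $\rms{X}:=(\E\|X\|^2)^{1/2}$, which is also a norm. We write $q:=d/m\ge1$ for the compression ratio and suppose that $f^*:=\inf f>-\infty$. The assumptions on \eqref{eq:problem} are those of \citet{source}.

\begin{assumption}[Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L_i$-Lipschitz with $L_i>0$. We put $L^2:=\frac1n\sum_i L_i^2$.
\end{assumption}

\begin{assumption}[Data similarity]\label{as:sim}
For some $\delta,\sigma\ge0$ and all $i$ and $x$, we have $\|\nabla f_i(x)-\nabla f(x)\|^2\le\delta^2\|\nabla f(x)\|^2+\sigma^2$.
\end{assumption}

\begin{assumption}[PL-condition]\label{as:pl}
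For some $\mu>0$ and all $x$, we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.
\end{assumption}

\section{Main results}

\subsection{Markovian compressors}

At time $t$, worker $i$ selects a set $\nu_t^i$ of $m$ coordinates. Its compressor $Q_t^i$ multiplies these coordinates by $q$ and sets the others to zero.

\begin{assumption}[Markovian sparsification]\label{as:chain}
The set $\nu_t^i$ is a fixed function of the state $Z_t^i$ of a finite ergodic Markov chain with transition matrix $P_i$ and stationary law $\pi_i$. Under $\pi_i$, this set is uniform among the sets of size $m$.
\end{assumption}

The state may be $\nu_t^i$ itself or, for example, the list of the last $K$ sets. We write $\E_t$ for expectation given the states of all workers up to and including time $t$. As in Appendix~D of \citet{source}, the Markov property is understood with respect to this joint history. Independent chains and one shared chain are both allowed.

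\begin{definition}[Mixing time]\label{def:mix}
The number $\tau_{\rm mix}(\varepsilon)$ is the least positive integer such that, for all $t\ge\tau_{\rm mix}(\varepsilon)$, all $i$ and all states $z,z'$,
\[
|P_i^t(z,z')-\pi_i(z')|\le\varepsilon\min_{u}\pi_i(u).
\]
\end{definition}

\subsection{Distributed gradient descent with Markovian compressors}

Starting from a fixed $x^0\in\R^d$, \texttt{Markovian QSGD} performs the updates
\begin{equation}\label{eq:alg}
x^{t+1}=x^t-\gamma g_t(x^t),\qquad g_t(x):=\frac1n\sum_{i=1}^nQ_t^i(\nabla f_i(x)).
\end{equation}
Each iterate takes finitely many values, so all expectations below are finite. We put
\[
F_t:=\E[f(x^t)-f^*],\qquad a_t:=\rms{\nabla f(x^t)}.
\]

\begin{theorem}[Convergence of \texttt{Markovian QSGD}]\label{thm:main}
Let Assumptions \ref{as:smooth}, \ref{as:sim} and \ref{as:chain} hold. Take an integer $\tau\ge\tau_{\rm mix}(1/2)$ and a step size
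\begin{equation}\label{eq:step}
0<\gamma\le\frac{1}{1000\,L\tau q^2(1+\delta^2)}.
\end{equation}
Then the following hold for every $T\ge0$.
\begin{itemize}
\item If $\widehat x^T$ is drawn uniformly from $x^0,\dots,x^T$, then
\[
\E\|\nabla f(\widehat x^T)\|^2\le\frac{16F_\tau}{\gamma(T+1)}+1200\,\gamma L\tau q^2\sigma^2.
\]
\item If Assumption \ref{as:pl} also holds, then
\[
F_T\le5\Big(1-\frac{\mu\gamma}{2}\Big)^{T}F_\tau+200\,\frac{\gamma L\tau q^2\sigma^2}{\mu}.
\]
\end{itemize}
Both bounds also hold with $F_0$ in place of $F_\tau$.
\end{theorem}

This contains Theorem~3 of \citet{source}. Their step-size condition is \eqref{eq:step} with an unspecified absolute constant. They take $T>\tau>\tau_{\rm mix}(\varepsilon)$, where $\varepsilon$ is at most a small multiple of $1/(q^2(1+\delta^2))$ in the first part and $\varepsilon=\sqrt{\gamma L\tau}$ in the second. In both cases $\varepsilon\le1/2$, so $\tau\ge\tau_{\rm mix}(1/2)$. Their conclusions are the bounds above up to absolute constants, with the larger factor $(1-\mu\gamma/12)^{T-\tau}$ in the second part.

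The complete proof is in Appendices \ref{app:facts}--\ref{app:proof}.

\textbf{Sketch proof of Theorem \ref{thm:main}.} Consider a window of $B\approx1/(6\gamma qL)$ iterations starting at $t$, and freeze the argument of every $g_s$ at $x^t$. In one coordinate of one worker, the total compression error is then a number known at time $t$ multiplied by
\[
S=q\cdot(\text{number of times the coordinate is sent})-B.
\]
Lemma~\ref{lem:count} gives $\E_tS^2=\mathcal O(q\tau B)$. The averaged error therefore has relative mean square of order $q\tau/B\asymp\gamma L\tau q^2$, which is the factor in the theorem.

Each $g_s$ is $qL$-Lipschitz, so unfreezing the argument costs at most one sixth of the largest displacement in the window. Thus $x^{t+B}$ is an inexact gradient step from $x^t$ with step size $h=\gamma B$ (Lemma~\ref{lem:window}). Completing a square gives
\[
F_{t+B}\le F_t-\frac h4a_t^2+100\,h\gamma L\tau q^2\sigma^2\qquad\text{for every }t\ge0.
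\]
Summing this inequality proves the first part, and iterating it proves the second.

\subsection{Discussion}\label{sec:discussion}

\begin{itemize}
\item \textbf{Comparison with stepping back.} The original proof splits the inner product in the descent inequality into three terms, producing a recursion with delay $\tau$. It then reorders double sums and treats the last $\tau$ iterates separately. The PL case repeats this work with geometric weights. Here there is no inner product to estimate, and a single two-term recursion serves both cases.

Stepping back by $\tau$ also leaves a residual bias, which is why $\varepsilon$ has to shrink with $\gamma$. The original non-convex proof uses $\varepsilon^2\le\gamma L\tau$ for this purpose, although its statement does not list that condition. Theorem~\ref{thm:main} shows that the statement is true without it.

\item \textbf{Comparison with the Poisson equation.} That method avoids the residual bias by introducing a corrector that depends on the iterate. One must bound its size, bound its change along the trajectory, and absorb the boundary terms of a summation by parts. We keep only the geometric series \eqref{eq:sum}, which is also the starting point of that method. We apply it to a scalar count in which the iterates do not appear.

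\item \textbf{What the compressor must satisfy.} The chain is used only to obtain \eqref{eq:sum}, so Theorem~\ref{thm:main} holds for any selection rule and any integer $\tau\ge1$ satisfying that inequality.

For example, \texttt{BanLast}$(K,m)$ draws $m$ coordinates uniformly from those not sent in the last $K$ steps, where $d\ge(K+1)m$. Start it from a history of $K$ disjoint sets. Fix a worker and a coordinate $j$, and put $\xi_s=q\mathbf 1\{j\in\nu_s\}-1$. Let $W_s$ be the conditional expected wait from time $s$ to the next selection of $j$ after $s$. A coordinate that is not banned is selected with probability $1/(q-K)$. Hence $0\le W_s\le q$, with $W_s=q$ when $j\in\nu_s$. Conditioning on the next step gives
\[
W_s=1+\E_s[\mathbf 1\{j\notin\nu_{s+1}\}W_{s+1}]=\E_s[W_{s+1}-\xi_{s+1}].
\]
It follows that $|\E_s\sum_{r=s}^u\xi_r|=|\xi_s+\E_sW_u-W_s|\le2q$. So the theorem holds for \texttt{BanLast} with $\tau=1$, for every admissible $K$.

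\item \textbf{Scope.} \citet{source} also state a bound for a different, momentum-based algorithm (their Theorem~5). We do not reprove it. Appendix~\ref{app:acc} shows that its noise term cannot hold over the whole stated range of parameters.
\end{itemize}

\appendix

\section{Auxiliary facts}\label{app:facts}

Each $Q_s^i$ is linear with operator norm $q$, and $\frac1n\sum_iL_i\le L$. Hence every $g_s$ is $qL$-Lipschitz and $\nabla f$ is $L$-Lipschitz. The latter gives
\begin{equation}\label{eq:smooth}
f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2.
\end{equation}
We use two standard consequences:
\begin{equation}\label{eq:facts}
\|\nabla f(x)\|^2\le2L(f(x)-f^*),\qquad f(y)-f^*\le2(f(x)-f^*)+L\|y-x\|^2.
\end{equation}
For the first, put $y=x-\nabla f(x)/L$ in \eqref{eq:smooth}. For the second, bound the inner product in \eqref{eq:smooth} by $\frac1{2L}\|\nabla f(x)\|^2+\frac L2\|y-x\|^2$ and apply the first.

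\section{Main lemmas}\label{app:lemmas}

The hypotheses of Theorem~\ref{thm:main} are in force in this section and the next.

\begin{lemma}[Compression error at a frozen point]\label{lem:count}
For all $t,k\ge0$,
\[
\E\Big\|\sum_{s=t}^{t+k-1}\big(g_s(x^t)-\nabla f(x^t)\big)\Big\|^2\le8q\tau(k+q\tau)\big((1+\delta^2)a_t^2+\sigma^2\big).
\]
\end{lemma}

\begin{proof}
Fix a worker $i$ and a coordinate $j$, and put $\xi_s:=q\mathbf 1\{j\in\nu_s^i\}-1$. This is a function of $Z_s^i$ with $\pi_i$-mean zero and absolute value at most $q$. For any function $\phi$ with $\pi_i$-mean zero,
\[
(P_i^\tau\phi)(z)=\sum_{z'}\Big(P_i^\tau(z,z')-\tfrac12\pi_i(z')\Big)\phi(z').
\]
By Definition~\ref{def:mix} the weights are nonnegative. They sum to $1/2$, so $\|P_i^\tau\phi\|_\infty\le\frac12\|\phi\|_\infty$. Since $P_i$ preserves the $\pi_i$-mean and does not increase the maximum norm, we get $|\E_s\xi_{s+l}|\le q\,2^{-\lfloor l/\tau\rfloor}$ for $l\ge0$. Summing over $l$ gives
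\begin{equation}\label{eq:sum}
\Big|\E_s\sum_{r=s}^{u}\xi_r\Big|\le2q\tau\qquad\text{for all }u\ge s\ge0.
\end{equation}

Let $S:=\sum_{s=t}^{t+k-1}\xi_s$. Because $\xi_s\ge-1$, we have $|\xi_s|\le\xi_s+2$. (Using $|\xi_s|\le q$ instead would lose a factor $q$.) Expanding the square and applying \eqref{eq:sum} twice, we obtain
\[
\E_tS^2\le2\sum_{s=t}^{t+k-1}\E_t\Big[\xi_s\,\E_s\sum_{r=s}^{t+k-1}\xi_r\Big]
\le4q\tau\sum_{s=t}^{t+k-1}\E_t|\xi_s|
\le4q\tau(\E_tS+2k)\le8q\tau(k+q\tau).
\]

The vector $v_i:=\nabla f_i(x^t)$ is known at time $t$, and the $j$th coordinate of $\sum_s(Q_s^i(v_i)-v_i)$ is $S\cdot(v_i)_j$. Sum over $j$, and average over $i$ using convexity of $\|\cdot\|^2$. This bounds the left side of the lemma by $8q\tau(k+q\tau)\,\E\frac1n\sum_i\|v_i\|^2$. Finally, Assumption~\ref{as:sim} gives
\[
\frac1n\sum_i\|v_i\|^2=\|\nabla f(x^t)\|^2+\frac1n\sum_i\|v_i-\nabla f(x^t)\|^2\le(1+\delta^2)\|\nabla f(x^t)\|^2+\sigma^2.\qedhere
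\]
\end{proof}

Define the window length, the total step of a window and the noise level by
\[
B:=\Big\lfloor\frac1{6\gamma qL}\Big\rfloor,\qquad h:=\gamma B,\qquad\zeta:=10\,q\sigma\sqrt{\gamma L\tau}.
\]
By \eqref{eq:step}, the number being rounded exceeds $25$, so rounding loses at most $4\%$ of it. Therefore
\begin{equation}\label{eq:B}
hL\le hqL\le\frac16,\qquad B\ge\frac{0.16}{\gamma qL}\ge160\,q\tau(1+\delta^2).
\end{equation}

\begin{lemma}[A window is an inexact gradient step]\label{lem:window}
For all $t\ge0$ and $0\le k\le B$,
\[
x^{t+k}=x^t-\gamma k\nabla f(x^t)+e_{t,k},\qquad\text{where}\quad\rms{e_{t,k}}\le h\Big(\frac{a_t}2+\zeta\Big).
\]
\end{lemma}

\begin{proof}
Define $e_{t,k}$ by the stated identity, and let $R:=\max_{0\le k\le B}\rms{e_{t,k}}$. By \eqref{eq:alg},
\[
-e_{t,k}=\gamma\sum_{s=t}^{t+k-1}\big(g_s(x^t)-\nabla f(x^t)\big)+\gamma\sum_{s=t}^{t+k-1}\big(g_s(x^s)-g_s(x^t)\big).
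\]
By Lemma~\ref{lem:count} and \eqref{eq:B}, the mean square of the first term is at most
\[
h^2\,\frac{10q\tau}{B}\big((1+\delta^2)a_t^2+\sigma^2\big)\le h^2\Big(\frac{a_t^2}{16}+\frac58\zeta^2\Big)\le h^2\Big(\frac{a_t}4+\frac56\zeta\Big)^2.
\]
In the second term, $g_s$ is $qL$-Lipschitz and $\rms{x^s-x^t}\le ha_t+R$. Since $hqL\le1/6$, the triangle inequality yields
\[
R\le h\Big(\frac{a_t}4+\frac56\zeta\Big)+\frac16(ha_t+R).
\]
This rearranges to $R\le h(a_t/2+\zeta)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\subsection{Descent over a window}

Replace $L$ by the larger number $1/h$ in \eqref{eq:smooth} and complete the square:
\[
f(x^{t+B})\le f(x^t)-\frac h2\|\nabla f(x^t)\|^2+\frac1{2h}\|e_{t,B}\|^2.
\]
Lemma~\ref{lem:window} gives $\E\|e_{t,B}\|^2\le h^2(a_t^2/2+2\zeta^2)$. Hence
\begin{equation}\label{eq:descent}
F_{t+B}\le F_t-\frac h4a_t^2+h\zeta^2\qquad\text{for all }t\ge0.
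\end{equation}

To start this recursion we bound $M:=\max_{0\le r\le B}F_r$. Let $0\le r\le B$, and note that $\tau\le B$ by \eqref{eq:B}. Lemma~\ref{lem:window} with $t=0$ and $k=r,\tau$ gives
\[
\rms{x^r-x^\tau}\le ha_0+2h(a_0/2+\zeta)=2h(a_0+\zeta).
\]
Now use \eqref{eq:facts}, which includes $a_0^2\le2LM$, together with $hL\le1/6$:
\[
M\le2F_\tau+8Lh^2(a_0^2+\zeta^2)\le2F_\tau+\frac12M+\frac32h\zeta^2.
\]
Thus
\begin{equation}\label{eq:start}
F_r\le4F_\tau+3h\zeta^2\qquad\text{for }0\le r\le B.
\end{equation}
The same argument works with $x^0$ and $F_0$ in place of $x^\tau$ and $F_\tau$, which accounts for the last sentence of the theorem.

\subsection{Non-convex case}

Split $\{0,\dots,T\}$ into its residue classes modulo $B$. Let $r,r+B,\dots,r+NB$ be one class, with $0\le r<B$. Apply \eqref{eq:descent} at every index but the last. At the last index use $\frac h4a_t^2\le F_t$, which follows from \eqref{eq:facts}. The sum telescopes, and \eqref{eq:start} gives
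\[
\frac h4\sum_{l=0}^Na_{r+lB}^2\le F_r+Nh\zeta^2\le4F_\tau+3(N+1)h\zeta^2.
\]
There are at most $B$ classes, and their sizes add up to $T+1$. Summing over them and using $h=\gamma B$, we get
\[
\E\|\nabla f(\widehat x^T)\|^2=\frac1{T+1}\sum_{t=0}^Ta_t^2\le\frac{16F_\tau}{\gamma(T+1)}+12\zeta^2.
\]
As $\zeta^2=100\gamma L\tau q^2\sigma^2$, this is the first claim.

\subsection{Under the PL-condition}

If $f$ is constant there is nothing to prove. Otherwise \eqref{eq:facts} implies $\mu\le L$, so $\mu h\le1/6$ and $c:=1-\mu h/2\ge11/12$. Since $a_t^2\ge2\mu F_t$, inequality \eqref{eq:descent} gives
\[
F_{t+B}-\frac{2\zeta^2}\mu\le c\Big(F_t-\frac{2\zeta^2}\mu\Big).
\]
Write $T=r+NB$ with $0\le r<B$. By \eqref{eq:start}, we have $F_r-2\zeta^2/\mu\le4F_\tau$. Bernoulli's inequality gives $c\le(1-\mu\gamma/2)^B$, and $(N+1)B>T$. Therefore
\[
F_T-\frac{2\zeta^2}\mu\le4c^NF_\tau\le5c^{N+1}F_\tau\le5\Big(1-\frac{\mu\gamma}2\Big)^TF_\tau.
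\]
This is the second claim, and Theorem~\ref{thm:main} is proved.\qed

\section{A remark on the accelerated method}\label{app:acc}

This section is independent of the proof above and uses the notation of Algorithm~2 of \citet{source}. Their Theorem~5, with the conditions in their Appendix~G.1, implies
\[
\limsup_{T\to\infty}\E\|x^T-x^*\|^2=\mathcal O(\gamma\sigma^2/\mu).
\]
Those conditions allow $\gamma\to0$ with the momentum parameter $p\in(0,1]$ fixed. We show that the bound fails in this regime.

Take $n=d=2$, $m=1$ and $f_{1,2}(x)=\frac12\|x\|^2\pm\langle b,x\rangle$ with $\|b\|=1$. Then $L=\mu=\sigma=1$, $\delta=0$ and $x^*=0$. Let all selections be independent and uniform, so that $\tau=2$ is admissible for every $\varepsilon$. The aggregated gradient is $x_g^t+w^t$, where the $w^t$ are martingale differences with
\[
\E\|w^t\|^2=\tfrac14\,\E\big(\|x_g^t+b\|^2+\|x_g^t-b\|^2\big)\ge\tfrac12.
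\]
Let $\gamma\le1$. The prescribed parameters are $\beta=p\sqrt{2\gamma/3}$, $\eta=p/\beta$ and $\theta=1/(1+\beta)$. With them, the algorithm becomes
\[
x_g^t=\frac{x_f^t+\beta x^t}{1+\beta},\qquad
x_f^{t+1}=(1-p\gamma)x_g^t-p\gamma w^t,\qquad
x^{t+1}=(1-\beta)x^t-\frac\beta2x_g^t-\frac{3\beta}2w^t.
\]
By linearity, $x^T$ is a deterministic vector minus $\sum_{k<T}c_kw^{T-1-k}$, with deterministic scalars $c_k$ and $c_0=3\beta/2\ge p\gamma$.

Without noise, one step does not increase $\max\{\|x_f\|,\|x\|\}$, and it changes $x$ by at most $3\beta/2$ times that maximum. Hence $|c_{k+1}-c_k|\le9\beta^2/4$, and so $c_k\ge3\beta/4$ for $0\le k\le1/(3\beta)$. The $w^t$ are centered and orthogonal, so for $T>1/(3\beta)$,
\[
\E\|x^T\|^2\ge\frac1{3\beta}\cdot\frac{9\beta^2}{16}\cdot\frac12=\frac{3p}{32}\sqrt{\frac{2\gamma}3}.
\]
For fixed $p$, this is not $\mathcal O(\gamma)$ as $\gamma\to0$.

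\end{document}
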